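# Switching quasi variational inequalities of odd and higher order: existence, uniqueness and a pivoting method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Implicit obstacle problems of odd order with switching costs are a standard motivation for general quasi variational inequalities, but the comparison principle behind switching theory fails for them. We prove that the solution set is nonempty and compact for any finite number of modes and any continuous positive costs that depend only on the mode entered. This holds for the Dirichlet problem of every order $n\ge2$ on an interval, and for coercive elliptic problems whose order exceeds the dimension. For the third-order model of Noor, Noor and Mohsen it holds for every matrix of positive Lipschitz costs, with one boundary condition in unilateral form when the costs vary. No smallness condition is imposed. Lemke's method terminates on every grid, and in these cases its outputs approach the solution set. For the interval problems with equal constant costs, the solution is unique for all data exactly when there are two modes or the order is two. For all large even orders, a periodic example with a general matrix of constant costs has an unbounded solution set.

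**Keywords:** quasi variational inequality; odd-order obstacle problem; switching costs; Lemke's method; nonuniqueness

**Mathematics Subject Classification:** 49J40, 90C33, 34B15

## 1. Introduction

Variational inequalities entered potential theory with Stampacchia [2]. Bensoussan and Lions [3] allowed the constraint to depend on the solution, which led to quasi variational inequalities. A basic example is the switching system
$$Lu^i\ge f^i,\qquad u^i\ge M^i(u):=\max_{j\ne i}(u^j-k_{ij}),\qquad (Lu^i-f^i)\,(u^i-M^i(u))=0, \tag{1.1}$$
where $i=1,\dots,m$ and $k_{ij}>0$ is the cost of passing from mode $i$ to mode $j$.

For second-order operators the theory goes back to Evans and Friedman [4]; see also Ishii and Koike [5]. It now covers degenerate and nonlocal operators, measure data and nonmonotone lower-order couplings [6–9], as well as discrete monotone systems [10]. In all these works the principal part obeys a maximum principle.

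Noor [11] introduced general variational inequalities, with a second operator $g$, to reach problems of odd order. The survey [12] describes third-order obstacle problems, their origin in ocean circulation and their treatment by splines. Noor, Noor and Mohsen [1] motivate general quasi variational inequalities by a system of type (1.1) with
$$L=-\frac{d^3}{dx^3},\qquad u(0)=u'(0)=u'(1)=0, \tag{1.2}$$
and they ask for implementable methods. Their obstacle is printed as $u\ge k+\inf_i u^i$, which the smallest component cannot satisfy when $k>0$. We use the customary signs. Under $u\mapsto-u$, the constraint in (1.1) becomes $u^i\le\min_{j\neq i}(k_{ij}+u^j)$.

The convergence theorem of [1], like those of [13, 14], is a contraction result that requires the constraint set to move slowly. The obstacle in (1.1) is neither small nor smoothing, since adding a function to every component adds the same function to the obstacle. To our knowledge, no existence theorem was available for (1.1)–(1.2) with an arbitrary number of modes.

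In this paper we prove the following results. All costs are continuous and strictly positive.

1. If $k_{ij}$ depends only on $j$, then (1.1) has a nonempty compact solution set. This holds for (1.2), for the Dirichlet problem of every order $n\ge2$ on an interval, and for coercive elliptic problems of order greater than the dimension (Theorem 4.2).
2. For (1.2), the same is true for every matrix of Lipschitz costs (Theorem 4.3). In both results the condition $u'(1)=0$ holds as stated for constant costs. For variable costs it takes a unilateral form, which cannot be avoided.
3. For all these operators and all costs, Lemke's method solves the discretized problem on every grid (Theorem 3.1). In cases 1 and 2, its outputs approach the solution set.
4. For the interval problems with equal constant costs, uniqueness for all data holds if and only if $m=2$ or $n=2$ (Theorem 5.1). Thus no reformulation can bring the model of [1] with three or more modes under a contraction theorem for all data.
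5. Compactness can fail for general constant costs when the order is large and even (Theorem 5.2).

Several tools are borrowed. The weights in Section 2 are of the kind Kato [15] used for the Korteweg–de Vries equation. Lemma 2.1 is the usual no-loop argument [5, 10]. Combining complementary paths with a priori bounds goes back to Lemke [16] and Eaves [17]. Applying a maximum principle to a derivative of the solution is familiar from the biharmonic obstacle problem [18].

## 2. Basic definitions and results

Let $X$ be a compact subset of a Euclidean space, and let $Z\subset X$ be a nonempty closed set with dense complement. For a finite signed measure $\nu$ on $X$, write $\|\nu\|$ for its total variation and $\langle w,\nu\rangle=\int w\,d\nu$. For a continuous kernel $\Gamma$, put $\Gamma\nu(x)=\int\Gamma(x,y)\,d\nu(y)$. The operator $\Gamma$ maps weak\* convergent sequences to uniformly convergent ones.

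**Definition 2.1.** A continuous, possibly nonsymmetric kernel $\Gamma$ is *coercive* if

**(a)** $\Gamma(x,y)=0$ for $x\in Z$;

**(b)** there are $C_0,\theta>0$ with $|\Gamma\nu(x)-\Gamma\nu(x')|^2\le C_0|x-x'|^{2\theta}\langle\Gamma\nu,\nu\rangle$ for all $\nu,x,x'$;

**(c)** $\Gamma\nu=0$ and $\operatorname{supp}\nu\cap Z=\emptyset$ imply $\nu=0$.

These conditions give
$$\langle\Gamma\nu,\nu\rangle\le0,\quad \operatorname{supp}\nu\cap Z=\emptyset\quad\Longrightarrow\quad\nu=0. \tag{2.1}$$

Fix a coercive kernel, an integer $m\ge2$, finite signed measures $\sigma^i$, and continuous costs with $0<\kappa\le k_{ij}\le K$. For $t\ge0$ and $u=(u^1,\dots,u^m)$, define the gaps
$$h_{ij}=u^i-u^j+k_{ij}+t,\qquad h_i=\min_{j\ne i}h_{ij}.$$
We consider the problem of finding $u\in C(X)^m$ and finite measures $\mu^i$ such that
$$u^i=\Gamma(\sigma^i+\mu^i),\qquad \mu^i\ge0,\qquad h_i\ge0,\qquad\langle h_i,\mu^i\rangle=0. \tag{$P_t$}$$
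The problem of interest is $(P_0)$, and $t$ is an auxiliary surcharge on all costs. The *mass* of a solution is $\sum_i\|\mu^i\|$. Mode $i$ is *free* at $x$ if $h_i(x)>0$.

Considering a largest component of $u$, and using (a), we find
$$\max_i h_i\ge\kappa\ \text{ on }X,\qquad \min_ih_i\ge\kappa\ \text{ on }Z. \tag{2.2}$$
Hence $\operatorname{supp}\mu^i$ avoids $Z$, and $u$ determines $\mu$.

### Applications

In the first two examples $X=[0,1]$, $f^i\in L^1(0,1)$ and $\sigma^i=gf^i\,dx$ for a weight $g$. The kernel is the Green function of $L$ divided by $g(y)$.

**Example 2.1.** For (1.2), take $Z=\{0\}$ and $g=1-x$. Then
$$\Gamma(x,y)=\frac12\Big[x^2-\frac{(x-y)_+^2}{1-y}\Big],\qquad\Gamma(x,1)=\frac{x^2}2 .$$
This kernel is continuous. Moreover $\Gamma\nu\in C^1[0,1]$ and $(\Gamma\nu)'(1)=\nu(\{1\})$. For smooth $w$ satisfying the boundary conditions,
$$\int_0^1 gw\,Lw=\int_0^1(gw)'w''=\frac32\int_0^1(w')^2 .$$

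**Example 2.2.** Let $n=2r$ or $n=2r+1$ with $r\ge1$. Take $L=(-1)^rd^n/dx^n$ and $Z=\{0,1\}$, with the Dirichlet conditions
$$u^{(l)}(0)=0\quad(0\le l<n-r),\qquad u^{(l)}(1)=0\quad(0\le l<r).$$
For even $n$, take $g=1$, so that $\int gw\,Lw=\int(w^{(r)})^2$. For odd $n$, take $g=2-x$. Since $(gw)^{(r)}=gw^{(r)}-rw^{(r-1)}$,
$$\int_0^1 gw\,Lw=\int_0^1(gw)^{(r)}w^{(r+1)}=\Big(r+\frac12\Big)\int_0^1(w^{(r)})^2+\frac12w^{(r)}(1)^2 .$$
In particular the Green function exists. It equals $(-1)^r(x-y)_+^{n-1}/(n-1)!$ plus a polynomial in $(x,y)$.

Both kernels are coercive. Condition (a) is clear. The identities above and Poincaré's inequality give (b), with $\theta=1/2$, for densities in $C_c^\infty(0,1)$. Weak\* approximation extends it to all measures. Condition (c) follows from $\nu=gL\Gamma\nu$ in $(0,1)$ and, in Example 2.1, from the formula for $(\Gamma\nu)'(1)$.

In these examples $Lu^i-f^i=\mu^i/g$ in $(0,1)$. So $(P_0)$ is the system (1.1), where the last condition means that the measure $Lu^i-f^i$ is carried by the contact set. With the pairing below understood as $\langle v-u^i,\mu^i\rangle$, it is also the general quasi variational inequality
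$$u^i\ge M^i(u),\qquad\langle Lu^i-f^i,\ gv-gu^i\rangle\ge0\quad\text{for all continuous }v\ge M^i(u).$$
The second operator is therefore a multiplication. The choice $g=d/dx$ of [1] describes a different problem: it either constrains $u'$ or prescribes the sign of $(Lu-f)'$.

**Example 2.3.** Let $V$ be a Hilbert space continuously embedded in $C^\theta(X)$. Suppose that its elements vanish on $Z$ and that it contains all smooth functions vanishing near $Z$. For a bounded coercive bilinear form $a$ on $V$, define $\Gamma\nu\in V$ by $a(\Gamma\nu,v)=\langle v,\nu\rangle$ for all $v\in V$.

The map $y\mapsto\delta_y\in V^*$ is continuous, so $\Gamma$ has a continuous kernel. It is coercive because $\langle\Gamma\nu,\nu\rangle=a(\Gamma\nu,\Gamma\nu)$. This covers $V=H_0^r(\Omega)$ for bounded open $\Omega\subset\mathbb R^d$ with $2r>d$, and in particular clamped plates.

### Special cases

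1. We speak of *entry costs* if $k_{ij}=k_j(x)$ for all $i\ne j$. A single constant cost is of this type, and so are all costs when $m=2$.
2. Example 2.2 with $n=2$ is a classical switching problem of the type studied in [4].

We need four lemmas.

**Lemma 2.1.** *Let $u$ solve $(P_t)$ and let $x\in X$. Let $\zeta^1,\dots,\zeta^m$ be real numbers such that $\zeta^i\le\zeta^j$ whenever $h_{ij}(x)=0$. Then $\max_i\zeta^i$ is attained by a mode that is free at $x$.*

*Proof.* Among the maximizing modes, choose $i$ with the largest $u^i(x)$. If $h_{ij}(x)=0$, then $j$ is also maximizing and $u^j(x)>u^i(x)$, a contradiction. □

**Lemma 2.2.** *Let $W\in C[0,1]$. Suppose that near each $x\in(0,1)$ there is a convex function lying below $W$ and equal to $W$ at $x$. Then $W$ is convex.*

*Proof.* Otherwise, after subtracting an affine function, $W$ vanishes at the ends of some interval and has a positive maximum on it. At the rightmost maximum point, the convex minorant has a local maximum, so it is locally constant. The maximum is then attained further to the right, which is impossible. □

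**Lemma 2.3.** *In Example 2.1, every solution satisfies $(u^i)'(1)\ge0$, with equality if mode $i$ is free at $1$. If $k_{ij}(x)\le k_{ij}(1)$ near $1$ for all $i\ne j$, in particular for constant costs, then $(u^i)'(1)=0$ for all $i$.*

*Proof.* The first assertion follows from $(u^i)'(1)=\mu^i(\{1\})$. Under the additional hypothesis, $h_{ij}(1)=0$ implies that $u^i-u^j$ has a local minimum at $1$. Hence $(u^i)'(1)\le(u^j)'(1)$, and Lemma 2.1 gives $\max_i(u^i)'(1)=0$. □

**Lemma 2.4** ([16]; [19, Sections 4.4 and 4.9]). *Let $A$ be a real square matrix, $q$ a vector and $e=(1,\dots,1)^T$. Put*
$$\mathcal C=\{(z,t):\ z\ge0,\ t\ge0,\ h=q+Az+te\ge0,\ z^Th=0\}.$$
*Lemke's method with the lexicographic rule produces, in finitely many pivots, a polygonal path in $\mathcal C$ that starts at a point with $z=0$. Its last vertex either has $t=0$ or is the origin of a ray in $\mathcal C$ whose direction $(\hat z,\hat t)$ satisfies $\hat z\ne0$.*

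## 3. A pivoting method

In this section we discretize the multipliers and lower the surcharge $t$ to zero by pivoting.

**Algorithm 3.1.** Choose a nonempty finite set of nodes $\mathcal N\subset X\setminus Z$. For $z=(z_{ij}(x))_{i\ne j,\,x\in\mathcal N}$, put
$$\mu^i[z]=\sum_{j\ne i}\sum_{x\in\mathcal N}z_{ij}(x)\delta_x,\qquad u^i[z]=\Gamma(\sigma^i+\mu^i[z]).$$
The vector of gaps $h=(h_{ij}(x))$ of $u[z]$ at the nodes has the form $q+Az+te$. Run Lemke's method on this system, and return $u[z]$ when $t=0$.

We shall see that $A$ can have negative principal minors. Nevertheless the method cannot fail.

**Theorem 3.1.** *For every coercive kernel, all continuous positive costs and every set of nodes, Algorithm 3.1 reaches $t=0$ in finitely many pivots.*

*Proof.* Suppose that the path ends in a ray with origin $(z,t)$, gap vector $h$ and direction $(\hat z,\hat t)$, where $\hat z\ne0$. Put $\hat\mu^i=\mu^i[\hat z]$, $\hat u^i=\Gamma\hat\mu^i$ and $\hat h_{ij}=\hat u^i-\hat u^j+\hat t$. Since the ray lies in $\mathcal C$,
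$$\hat z\ge0,\qquad\hat t\ge0,\qquad\hat h\ge0,\qquad\hat z^T\hat h=\hat z^Th=0 .$$
If $\hat z_{il}(x)>0$, then $\hat u^i(x)=\hat u^l(x)-\hat t\le\hat u^j(x)$ for every $j$. Consequently
$$\langle\hat u^i-\hat u^j,\hat\mu^i-\hat\mu^j\rangle\le0 .$$
By (2.1), all the measures $\hat\mu^i$ coincide, so some node $x$ is charged by all of them. Now $\hat z^Th=0$ shows that for every $i$ there is a $j$ with $h_{ij}(x)=0$. This is false for a mode maximizing $u^i[z](x)$. □

## 4. Convergence analysis

We first reduce existence and convergence to an estimate on exact solutions.

**Theorem 4.1.** *Assume that*

***i.*** *$\Gamma$ is coercive and the costs are continuous and positive;*

***ii.*** *there is $R>0$ such that every solution of $(P_t)$, for every $t\ge0$, has mass less than $R$.*

*Then the solution set $\mathcal S$ of $(P_0)$ is nonempty and compact in $C(X)^m$. Moreover, if $\operatorname{dist}(x,\mathcal N_l)\to0$ for every $x\in X$, then the outputs $u_l$ of Algorithm 3.1 on $\mathcal N_l$ satisfy $\operatorname{dist}(u_l,\mathcal S)\to0$ in the uniform norm.*

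*Proof.* Consider points $(z_l,t_l)$ on the paths for $\mathcal N_l$, with $|z_l|_1\le R$ and $t_l$ bounded. Along a subsequence, $t_l\to t$ and the measures $\sum_x z_{l,ij}(x)\delta_x$ converge weak\* to measures $\mu^{ij}\ge0$. The functions $u[z_l]$ and their gaps then converge uniformly.

In the limit, $h_{ij}\ge0$ on $X$ and $\langle h_{ij},\mu^{ij}\rangle=0$. Since $0\le h_i\le h_{ij}$, the measures $\mu^i=\sum_j\mu^{ij}$ give a solution of $(P_t)$ with mass $\lim|z_l|_1$.

Suppose that infinitely many paths reach $|z|_1\ge R$. Each starts at $z=0$, so it contains a point with $|z|_1=R$. At that point some gap vanishes, so $t\le2\max_i\|u^i[z]\|_\infty$ is bounded. The limit is a solution of mass $R$, contrary to (ii).

Thus the paths stay in $|z|_1<R$ for large $l$. They end at $t=0$ by Theorem 3.1. Hence every subsequence of $(u_l)$ has a further subsequence converging to an element of $\mathcal S$. Finally, $\mathcal S$ is compact because its multipliers are bounded and $(P_0)$ is preserved under their weak\* limits. □

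For entry costs the estimate holds in every order. We first bound the differences of the components, and then their common part.

**Theorem 4.2.** *Assume that*

***i.*** *$\Gamma$ is coercive, for instance as in Examples 2.1–2.3;*

***ii.*** *$k_{ij}=k_j$, where $k_1,\dots,k_m$ are continuous and positive.*

*Then, for all data $\sigma^i$, the conclusions of Theorem 4.1 hold.*

*Proof.* Let $u$ solve $(P_t)$, and put $\psi=\max_{1\le j\le m}(u^j-k_j)-t$. The term $j=i$ is strictly smaller than $u^i$. Hence $u^i\ge\psi$ everywhere and $u^i=\psi$ on $\operatorname{supp}\mu^i$, so all modes share one obstacle. For $w=u^i-u^j$ this gives
$$\langle w,\mu^i-\mu^j\rangle=\langle\psi-u^j,\mu^i\rangle+\langle\psi-u^i,\mu^j\rangle\le0 .$$
Write $w=\Gamma\nu$ with $\nu=\sigma^i-\sigma^j+\mu^i-\mu^j$, and put $E=\langle w,\nu\rangle$. Then $E\le\|w\|_\infty\|\sigma^i-\sigma^j\|$. By (a) and (b), $\|w\|_\infty^2\le C_0(\operatorname{diam}X)^{2\theta}E$. Therefore
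$$E\le C_0(\operatorname{diam}X)^{2\theta}\|\sigma^i-\sigma^j\|^2 .$$
By (b), the differences $u^i-u^j$ are bounded in $C^\theta(X)$, uniformly over all solutions and all $t$.

Suppose that there are solutions $u_l$ of $(P_{t_l})$ with masses $N_l\to\infty$. A solution of positive mass has a vanishing gap, so $t_l$ is bounded. Along a subsequence, the gaps converge uniformly to functions $h_i\ge0$ satisfying (2.2), and $\mu^i_l/N_l$ converges weak\* to $\rho^i\ge0$. We have
$$\sum_i\|\rho^i\|=1,\qquad\langle h_i,\rho^i\rangle=0,\qquad\Gamma(\rho^i-\rho^j)=\lim_l\frac{u_l^i-u_l^j}{N_l}=0 .$$
The supports of the $\rho^i$ avoid $Z$. By (c), all $\rho^i$ equal one measure $\rho\ne0$. Then
$$0=\Big\langle\sum_ih_i,\rho\Big\rangle\ge\kappa\|\rho\|>0,$$
a contradiction. The masses are therefore bounded, and Theorem 4.1 applies. □

For general costs there is no common obstacle. In the third-order problem we use instead the tangency of two modes at a contact point, which yields a maximum principle for the derivatives.

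Let $\mathcal G$ be the inverse of $-d^2/dx^2$ with zero boundary values:
$$\mathcal GH(x)=\int_0^1\min(x,y)\,(1-\max(x,y))\,H(y)\,dy .$$
Its kernel is at most $y(1-y)$. So $\mathcal GH$ is continuous and vanishes at both ends whenever $y(1-y)H\in L^1$. Put $F=\max_if^i$.

**Theorem 4.3.** *Assume that*

***i.*** *$\Gamma$ is the third-order kernel of Example 2.1 and $f^i\in L^1(0,1)$;*

***ii.*** *the costs $k_{ij}$ are positive and Lipschitz continuous.*

*Then the conclusions of Theorem 4.1 hold.*

*Proof.* Let $\Lambda$ be a common Lipschitz constant of the costs, and let $u$ solve $(P_t)$. Put $v^i=(u^i)'$ and
$$c^i=v^i-\mathcal Gf^i=\int\Gamma_x(\cdot,y)\,d\mu^i(y),\qquad N=\max_i\|c^i\|_\infty .$$
Each $c^i$ is continuous, nonnegative and concave. Hence
$$y(1-y)\,|(c^i)'(y)|\le N\quad\text{a.e.} \tag{4.1}$$

*Step 1: a maximum principle.* Set
$$\gamma=\frac{\Lambda}{\kappa+t},\qquad\zeta^i=v^i+\gamma(u^i-u^1),\qquad H=F+\gamma\max_j|(v^j-v^1)'| .$$
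The constraints give $\gamma|u^i-u^1|\le\gamma(K+t)\le C_1:=\Lambda K/\kappa$.

Suppose that $h_{ij}(x)=0$. Then $x>0$, and $h_{ij}$ has a minimum at $x$. Left difference quotients give $v^i(x)-v^j(x)\le\Lambda$. Also $u^i(x)-u^j(x)\le-(\kappa+t)$. Therefore $\zeta^i(x)\le\zeta^j(x)$.

By Lemma 2.1, at every point $W=\max_i\zeta^i$ is attained by a free mode $i$. Near an interior point, that mode satisfies
$$-(\zeta^i)''=f^i-\gamma(v^i-v^1)'\le H .$$
By Lemma 2.2, $W-\mathcal GH$ is convex. We have $W(0)=0$. Also $W(1)\le C_1$, because a mode that is free at $1$ has $v^i(1)=0$. It follows that
$$\mathcal Gf^i\le v^i\le\mathcal GH+2C_1 . \tag{4.2}$$
Since $\gamma\le\Lambda/\kappa$, there is a constant $C$, independent of $u$ and $t$, with
$$N\le C+\gamma\int_0^1y(1-y)\max_j|(c^j-c^1)'|\,dy . \tag{4.3}$$

*Step 2: $N$ is bounded.* Suppose that $N_l\to\infty$ along solutions of $(P_{t_l})$. By (4.1), the integral in (4.3) is at most $2N_l$. Hence $\gamma_l$ stays bounded away from zero for large $l$. So $t_l$ is bounded, and so are the differences $u_l^i-u_l^1$.

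Along a subsequence, the concave functions $c_l^i/N_l$ converge locally uniformly in $(0,1)$ to concave functions $\bar c^{\,i}$, and their derivatives converge almost everywhere. For every $x$,
$$\int_0^x(\bar c^{\,i}-\bar c^{\,1})=\lim_l\frac{u_l^i(x)-u_l^1(x)}{N_l}=0 .$$
Thus all $\bar c^{\,i}$ coincide. By (4.1) and dominated convergence, the integral in (4.3) is $o(N_l)$, a contradiction.

*Step 3: the mass is bounded.* We now have $|u^i(x)|\le C'x$ with a uniform constant $C'>0$. All modes are therefore free for $x<\delta:=\kappa/(2C')$. Since $\Gamma(1,y)=y/2$,
$$N\ge\int_0^1c^i=\frac12\int y\,d\mu^i(y)\ge\frac\delta2\|\mu^i\| .$$
Theorem 4.1 applies. □

For constant costs the estimates are explicit and independent of the costs.

**Corollary 4.1.** *For $f^i\in L^1(0,1)$ and any positive constant costs, (1.1)–(1.2) has a solution. Every solution satisfies*
$$\mathcal Gf^i\le(u^i)'\le\mathcal GF,\qquad\|Lu^i-f^i\|\le\int_0^1(F-f^i)\,dx. \tag{4.4}$$
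*In particular $(u^i)''$ has bounded variation. As $\max k_{ij}\to0$, all components of all solutions converge in $C^1[0,1]$ to the solution of $Lu=F$ with the conditions (1.2).*

*Proof.* Existence follows from Theorem 4.3 and Lemma 2.3. With $\Lambda=0$, (4.2) reads $0\le c^i\le\mathcal G(F-f^i)$. Comparing slopes at the two ends bounds the mass of $-(c^i)''=Lu^i-f^i$, which proves (4.4).

The solutions are thus bounded in $C^{1,1}$. As the costs vanish, any subsequential limit has all components equal to one function $u$, with $Lu\ge f^i$ for every $i$. Then $u'-\mathcal GF$ is concave, nonpositive and zero at both ends, so it vanishes. □

**Remark 4.1.** The argument also covers hinged beams with arbitrary positive constant costs. Take $V=H^2\cap H_0^1(0,1)$, $a(w,v)=\int w''v''$ and $\sigma^i=f^i\,dx$ in Example 2.3. The functions $v^i=-(u^i)''=\mathcal G(f^i+\mu^i)$ satisfy $v^i\le v^j$ wherever $h_{ij}=0$. Lemmas 2.1 and 2.2 give $v^i\le\mathcal GF$. Hence $\|\mu^i\|\le\int(F-f^i)$ for all $t$, and Theorem 4.1 applies.

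## 5. Uniqueness and sharpness

We now determine when the solution is unique. Part (ii) below is classical and is included for completeness.

**Theorem 5.1.**

***i.*** *If $m=2$, then $(P_0)$ has exactly one solution for every coercive kernel.*

***ii.*** *In Example 2.2 with $n=2$, problem $(P_0)$ has at most one solution for every $m$.*

***iii.*** *Consider Example 2.1, or Example 2.2 with $n\ge3$. Let $m\ge3$ and $k_{ij}\equiv k>0$. Then there are $f^i\in C_c^\infty(0,1)$ for which $(P_0)$ has at least two solutions.*

*Proof.* **(i)** Existence follows from Theorem 4.2. For a solution, put $w=u^1-u^2$ and $\nu=\mu^1-\mu^2$. Then $-k_{12}\le w\le k_{21}$, with equality on $\operatorname{supp}\mu^1$ and $\operatorname{supp}\mu^2$ respectively. Two solutions therefore satisfy $\langle w-\tilde w,\nu-\tilde\nu\rangle\le0$, and (2.1) gives $\nu=\tilde\nu$. The two supports are disjoint, so $\nu$ determines $\mu^1$ and $\mu^2$.

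**(ii)** For two solutions, the functions $\zeta^i=u^i-\tilde u^i$ satisfy the hypothesis of Lemma 2.1 at each point. Each $\zeta^i$ is convex where mode $i$ of $u$ is free. By Lemma 2.2, $\max_i\zeta^i$ is convex, and it vanishes at both ends. So $u\le\tilde u$, and equality follows by symmetry.

**(iii)** Here $\Gamma$ is $C^1$ on $(0,1)^2$, and $\Gamma(\cdot,y)\in C^{1,1}$ for $y\in(0,1)$. We find a negative principal minor of the matrix of Section 3 and turn it into two exact solutions.

*Step 1: a negative determinant.* Take distinct points $x_1,x_2,x_3\in(0,1)$, and attach to them the ordered pairs $(i_\alpha,j_\alpha)=(1,2),(1,3),(2,1)$. For $z\in\mathbb R^3$, put
$$U^i[z]=\sum_{\alpha:\,i_\alpha=i}z_\alpha\Gamma(\cdot,x_\alpha),\qquad (Az)_\alpha=(U^{i_\alpha}[z]-U^{j_\alpha}[z])(x_\alpha).$$
With $\Gamma_{\alpha\beta}=\Gamma(x_\alpha,x_\beta)$,
$$A=\begin{pmatrix}\Gamma_{11}&\Gamma_{12}&-\Gamma_{13}\\ \Gamma_{21}&\Gamma_{22}&0\\-\Gamma_{31}&-\Gamma_{32}&\Gamma_{33}\end{pmatrix}.$$
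Set $x_2=x_1+\varepsilon$ and subtract the first column from the second. As $\varepsilon\to0$,
$$\det A=\varepsilon\,\Gamma_{13}\big[\Gamma_{11}\Gamma_y(x_3,x_1)-\Gamma_{31}\Gamma_y(x_1,x_1)\big]+o(\varepsilon).$$

By (2.1), $\Gamma$ is positive on the diagonal of $(0,1)^2$. It is therefore positive on $I\times I$ for some open interval $I$ with closure in $(0,1)$. Suppose that the bracket vanished for all $x_1,x_3\in I$. Then $\partial_y\log\Gamma(x,y)$ would not depend on $x$, so $\Gamma(x,y)=a(x)b(y)$ on $I\times I$. A nonzero measure $\nu$ in $I$ with $\langle b,\nu\rangle=0$ would contradict (2.1).

So the bracket is nonzero for some $x_1\ne x_3$ in $I$. A small $\varepsilon$ of suitable sign gives $\det A<0$. (In Example 2.1 one may take $(x_1,x_2,x_3)=(\frac12,\frac14,\frac34)$, for which $\det(96A)=-36$.)

*Step 2: construction of the data.* Since $\det A<0$, there are $z\ne0$ and $\eta>0$ with $Az=-\eta z$. Let $U=U[z^+]$ and $\tilde U=U[z^-]$, where $z=z^+-z^-$. Scale $z$ so that all components of $U$ and $\tilde U$ are bounded by $k/20$ in absolute value. For each $\alpha$ with $z_\alpha\neq0$, put
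$$b_\alpha=k+\min\big(U^{i_\alpha}-U^{j_\alpha},\ \tilde U^{i_\alpha}-\tilde U^{j_\alpha}\big)\in[0.9k,\,1.1k].$$
At $x_\alpha$, the first entry of the minimum minus the second equals $-\eta z_\alpha$. So near $x_\alpha$ the minimum is the first entry if $z_\alpha>0$, and the second if $z_\alpha<0$. In particular, $b_\alpha$ is $C^{1,1}$ near $x_\alpha$.

Cutting off a parabola that touches $b_\alpha$ from below, we obtain $\chi_\alpha\in C_c^\infty(0,1)$ with disjoint supports and
$$0\le\chi_\alpha\le b_\alpha,\qquad\chi_\alpha(x_\alpha)=b_\alpha(x_\alpha).$$
With $e_i$ the unit vectors of $\mathbb R^m$, define
$$\phi=\frac12\sum_\alpha\chi_\alpha(e_{j_\alpha}-e_{i_\alpha}),\qquad f^i=L\phi^i,\qquad u=\phi+U,\qquad\tilde u=\phi+\tilde U .$$

On $\operatorname{supp}\chi_\alpha$, the gap $h_{i_\alpha j_\alpha}$ of either function is at least $b_\alpha-\chi_\alpha\ge0$. In all other cases the gap is at least $k-0.55k-0.1k>0$. At $x_\alpha$, the gap $h_{i_\alpha j_\alpha}$ vanishes for $u$ if $z_\alpha>0$, and for $\tilde u$ if $z_\alpha<0$. These are exactly the atoms of the respective multipliers. So $u$ and $\tilde u$ both solve $(P_0)$, and they differ because $Az\ne0$. □

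**Remark 5.1.** The multipliers just constructed are atomic although the data are smooth. Hence $(u^i)''$ can jump in Corollary 4.1.

The unilateral condition in Lemma 2.3 is also needed. Take $m=2$, $f=(0,12)$ and $k_{12}=k_{21}=\frac32-x$. The unique solution is $u=(x^2/2,\ 3x^2-2x^3)$, with $\mu=(\delta_1,0)$ and $(u^1)'(1)=1$.

Finally, we show that the compactness in Theorem 4.2 does not extend to arbitrary cost matrices. In Example 2.3 take $X=\mathbb R/2\pi\mathbb Z$, $Z=\{0\}$, $n=2r$ and
$$V=\{w\in H^r(X):w(0)=0\},\qquad a(w,v)=\int w^{(r)}v^{(r)} . \tag{5.1}$$

**Theorem 5.2.** *There are $m$ and $n_0$ with the following property. For every even $n\ge n_0$, there is a matrix of positive constant costs for which $(P_0)$, with the kernel (5.1) and zero data, has an unbounded set of solutions.*

*Proof.* Let $\mathcal E$ be the space of functions $2\operatorname{Re}(c_1e^{\mathrm ix}+c_2e^{2\mathrm ix})$, with the Euclidean norm of $(c_1,c_2)\in\mathbb C^2$. Let $B$ be its closed unit ball, and put $\omega(s)=(e^{-\mathrm is},e^{-2\mathrm is})$.

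We say that $\phi$ *peaks at* $s$ if $s$ is its only global maximum point and $\phi''(s)<0$. Having a peak is an open condition in $C^2$, and the peak depends continuously on $\phi$.

*Step 1: a finite family of profiles.* For $p\in B$, let $S(p)$ be the set of $s$ such that $p'-p$ peaks at $s$ for some $p'\in B$. If $|p|<1$, then $S(p)=X$. If $|p|=1$, then $s\in S(p)$ as soon as some $\phi\in\mathcal E$ with $(p,\phi)<0$ peaks at $s$.

Let $|p|=1$. We claim that, of any two points at distance greater than $\pi/2$, at least one lies in $S(p)$. After a rotation the points are $\pm\beta$, with $\pi/4<\beta\le\pi/2$. Put
$$\phi=\sin x+c\sin2x,\qquad c=-\frac{\cos\beta}{2\cos2\beta}\ge0 .$$
Then $\phi'(\beta)=0$, $\phi''<0$ on $(0,\pi/2]$, and $\phi\le|\sin x|+c|\sin2x|$. Hence $\phi$ peaks at $\beta$. Since $\phi$ is odd, $-\phi$ peaks at $-\beta$. This proves the claim if $(p,\phi)\ne0$.

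Suppose that $(p,\phi)=0$. The hyperplanes $\{\xi'(\beta)=0\}$ and $\{\xi'(-\beta)=0\}$ of $\mathcal E$ are distinct, so one of them contains a $\xi$ with $(p,\xi)<0$. Adding a small positive multiple of $\xi$ to $\phi$, respectively $-\phi$, leaves the peak in place. This proves the claim.

The complement of $S(p)$ therefore lies in a closed arc of length $\pi/2$. Consequently $S(p)$ contains $\{x,x+2\pi/3,x+4\pi/3\}$ for all $x$ in some open arc. Every $\xi\in\mathcal E$ sums to zero over such a triple. So $\xi\ge0$ on $S(p)$ forces $\xi=0$. By separation, $0$ is interior to the convex hull of $\omega(S(p))$.

Finitely many profiles $p'$ suffice to achieve this, and the same profiles work throughout a neighbourhood of $p$. Cover $B$ by finitely many such neighbourhoods, and list all the profiles used as $p_1,\dots,p_m\in B$. For each $i$ we obtain a set $J_i$ of indices such that
$$p_j-p_i\text{ peaks at some }s_{ij}^0\ \ (j\in J_i),\qquad0\in\operatorname{int}\operatorname{conv}\{\omega(s_{ij}^0):j\in J_i\}.$$

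*Step 2: an exact periodic pattern.* Here $0$ is a strictly positive convex combination of points that affinely span $\mathbb C^2$. Hence there are $\delta>0$ and continuous weights $a_{ij}(s,\zeta)\ge0$, defined for $|s_{ij}-s_{ij}^0|\le\delta$ and $|\zeta|\le\delta$, such that
$$\sum_{j\in J_i}a_{ij}=1,\qquad\sum_{j\in J_i}a_{ij}\,\omega(s_{ij})=\zeta .$$
If $p_i$ has coefficients $(c_1,c_2)$, take $\zeta_i=\delta(2^{-n}c_1,c_2)$ and define
$$\rho^i=\sum_{j\in J_i}a_{ij}(s,\zeta_i)\,\delta_{s_{ij}},\qquad U^i(x)=\frac{2^n}{\delta}\sum_{q\in\mathbb Z\setminus\{0\}}q^{-n}e^{\mathrm iqx}\int e^{-\mathrm iqy}\,d\rho^i(y).$$
The terms with $|q|\le2$ add up to $p_i$. Therefore, uniformly in $s$,
$$\|U^i-p_i\|_{C^2}\le C\delta^{-1}2^n\sum_{q\ge3}q^{2-n}\longrightarrow0\qquad(n\to\infty).$$

For large even $n$ and $j\in J_i$, the function $U^j-U^i$ thus peaks within $\delta$ of $s_{ij}^0$, at a point depending continuously on $s$. By Brouwer's theorem, we can choose $s$ so that this peak is $s_{ij}$ for all $i$ and all $j\in J_i$. With $L=(-1)^rd^n/dx^n$ and $\rho_0=dx/2\pi$, we also have
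$$LU^i=\Theta(\rho^i-\rho_0),\qquad\Theta=2^{n+1}\pi/\delta .$$

*Step 3: rescaling.* Rotate so that no $s_{ij}$ equals $0$, and subtract constants so that $U^i(0)=0$. Define
$$k_{ij}=\max(U^j-U^i)\quad(j\in J_i),\qquad k_{ij}=1+\max(U^j-U^i)\quad(j\notin J_i).$$
All these costs are positive.

For an integer $l\ge1$, let $\rho_l^i$ divide each atom of $\rho^i$ equally among its $l$ preimages under $x\mapsto lx$. Then $U^i(l\,\cdot)\in V$ and $L[U^i(l\,\cdot)]=\Theta l^n(\rho_l^i-\rho_0)$. Hence
$$u_l^i:=\Gamma(\Theta l^n\rho_l^i)=U^i(l\,\cdot)+\Theta l^n\,\Gamma\rho_0 .$$
The last term is common to all modes. So all gaps of $u_l$ are nonnegative, and $h_i$ vanishes at every atom of $\rho_l^i$. Thus $u_l$ solves $(P_0)$ with zero data. Since $\Gamma\rho_0\ne0$, the sequence $(u_l)$ is unbounded. □

## 6. Conclusions

The third-order switching problem that motivates general quasi variational inequalities is solvable for any number of modes and any positive Lipschitz costs, with a unilateral endpoint condition when the costs vary. For entry costs, existence extends to the Dirichlet problem of every order $n\ge2$ on an interval, and to coercive elliptic problems of order greater than the dimension. In these cases a finite pivoting method approximates the solution set. For the interval problems of order at least three, uniqueness can fail as soon as there are three modes.

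Two questions remain open. We do not know whether solutions exist for arbitrary cost matrices in orders five and higher. Theorem 5.2 shows only that the a priori bound can fail in large even orders. We also have no polynomial bound on the number of pivots in Algorithm 3.1.
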